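\documentclass[12pt]{article}
\usepackage[letterpaper,hmargin=1in,top=1in,bottom=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\lam}{\lambda}
\newcommand{\hl}{\hat\lambda}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}
\title{Poisson statistics and Gumbel law at the front of a momentum kick in the thermal Toda lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
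\maketitle
{\renewcommand{\thefootnote}{}\footnotetext{\textit{Key words.} Toda lattice, Gaussian $\beta$-Ensemble at high temperature, Poisson statistics, extreme value theory. \textit{Mathematics Subject Classification.} 60B20, 60G70, 37K10, 82C05.}}

\begin{abstract}
At thermal equilibrium, the Lax matrix of the Toda lattice is the homogeneous version of the tridiagonal model of the Gaussian $\beta$-Ensemble at high temperature. We show that its extreme eigenvalues determine how far a perturbation travels. We add a fixed momentum $\eta\neq0$ to one particle, at unit temperature and any fixed pressure. Near its leading edge, the rescaled displacement caused by this kick converges to a Poisson point process with intensity $e^{-x}\dd x$. For fixed $0<\varepsilon<|\eta|/2$, the rightmost site whose momentum has been modified by at least $\varepsilon$ up to time $t$ has Gumbel fluctuations of order $t/(\sqrt{\log t}\log\log t)$, around an explicit centering equivalent to $t\sqrt{2\log t}/\log\log t$. As a process, this front converges to the upper envelope of a Poisson family of lines. We also find the first order asymptotic of the total displacement beyond any fixed fraction of the distance to the front.
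\end{abstract}

\section{Introduction}
The Gaussian $\beta$-Ensemble is, up to scaling, the spectrum of a tridiagonal matrix with independent $\mathcal N(0,2)$ diagonal entries and $\chi(i\beta)$ off-diagonal entries, $i<n$ \cite{DE}. In the high temperature regime $n\beta=2\gamma$, the chi parameter varies slowly along the diagonal. If one freezes it at its top value $2\gamma$ and divides by $\sqrt2$, one gets the matrix
\begin{align}\label{Lax}
\bL:=\begin{pmatrix}
\ddots&\ddots&&&\\
\ddots&p_{-1}&a_{-1}&&\\
&a_{-1}&p_0&a_0&\\
&&a_0&p_1&\ddots\\
&&&\ddots&\ddots
\end{pmatrix},\qquad p_j\sim\mathcal N(0,1),\quad \sqrt2\,a_j\sim\chi(2\gamma),
\end{align}
with all variables independent. As stressed by Spohn \cite{Spohn}, this matrix has a mechanical meaning. The Toda lattice is the chain of particles with positions $q_j$ and momenta $p_j$, $j\in\Z$, governed by
\begin{align}\label{Toda}
\dot q_j=p_j,\qquad \dot p_j=a_{j-1}^2-a_j^2,\qquad a_j:=e^{(q_j-q_{j+1})/2}.
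\end{align}
Its Lax matrix \cite{Flaschka} is $\bL$, and (\ref{Lax}) is its Gibbs state at temperature $1$ and pressure $\gamma>0$. We take (\ref{Lax}) as initial data, with $q_0(0)=0$. The solution is almost surely well defined as the limit of finite chains with free ends, and the law of $(p_j,a_j)_{j\in\Z}$ is invariant in time \cite[Propositions 4.7 and 2.5]{Agg1}. Other temperatures reduce to this one through the symmetry $q_j(t)\mapsto q_j(ct)-2j\log c$.

The extremes of such matrices have been studied at a fixed time. Pakzad \cite{Pakzad} studied the Poisson limit of the largest chi entries at high temperature, and deduced that the top eigenvalue has order $\sqrt{\log n}$. Poisson statistics for the largest eigenvalues of the $\beta$-Ensemble are proved in \cite{Pakzad2,Lambert}. Large deviations of the top eigenvalue, including for the Lax matrix, are obtained in \cite{DGM}.

Here we ask what these extremes do in the dynamics. The question is tied to a classical one: how fast does a local perturbation spread in an anharmonic lattice at equilibrium? Since the energy density is unbounded, the usual estimates do not give a finite speed. After \cite{MPPT}, upper bounds of the form $t\log^\alpha t$ were proved for several anharmonic crystals in \cite{BCDM,BM}. For the Toda lattice, a linear bound holds for bounded data \cite{IST}, and bounds with logarithmic factors hold at equilibrium \cite{Agg1}. These results do not locate the front. In another direction, for small enough pressure, Aggarwal \cite{Agg2} proved that the eigenvectors of the Lax matrix travel with the effective velocities of generalized hydrodynamics \cite{Doyon,Spohn}, and Aggarwal and Nicoletti \cite{AN} found their Gaussian fluctuations and the averaged correlations at distances of order $t$. We determine the position and the limit law of the front, for every pressure.

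Fix $\eta\neq0$ and let $(q^\eta,p^\eta)$ be the solution of (\ref{Toda}) with the same initial data, except that $p_0(0)$ is replaced by $p_0(0)+\eta$. Set
$$\Delta q_n(t):=q_n^\eta(t)-q_n(t),\qquad \Delta p_n(t):=p_n^\eta(t)-p_n(t).$$
With $\nu:=-\Gamma'(\gamma)/\Gamma(\gamma)=\E(q_1-q_0)$ and $c_\gamma:=\sqrt{2\pi}\,\Gamma(\gamma)$, define for large $|\lam|$ and $t$:
\begin{align}\label{scaling1}
v(\lam):=\frac{\lam-2\gamma/\lam}{2\log|\lam|+\nu},\qquad
\lam_t:=\sqrt{2\log\frac{t\,(2\log t)^{\gamma-1}}{c_\gamma}}.
\end{align}
The centering and the scale of the front are
\begin{align}\label{scaling2}
m_t:=t\,v(\lam_t)\sim\frac{t\sqrt{2\log t}}{\log\log t},\qquad \ell_t:=\frac{t}{\sqrt{2\log t}\,\log\log t}.
\end{align}
Let $\Pi$ be a Poisson point process on $(-\infty,0]\times\R$ with intensity $e^{-y}\dd x\,\dd y$. Our first result says that, near $m_t$, the displacement breaks into pulses of asymptotically equal mass, which move along the lines encoded by $\Pi$.

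\begin{Th}\label{Th1}
Let $\gamma>0$ and $\eta\ne0$. As $t\to+\infty$, jointly for finitely many $\tau>0$,
$$\frac{\sqrt{2\log t}}{2|\eta|}\sum_{n\in\Z}|\Delta q_n(\tau t)|\,\delta_{(n-\tau m_t)/\ell_t}\longrightarrow\sum_{(x,y)\in\Pi}\delta_{x+\tau y}$$
in distribution, for the vague topology on $(-\infty,+\infty]$. For $\tau=1$, the limit is a Poisson point process on $\R$ with intensity $e^{-x}\dd x$.
\end{Th}

The pulses displace the particles by a vanishing amount, but their effect on the momenta is of order one. For $0<\varepsilon<|\eta|/2$, define the front by
$$R(t):=\sup\{n\in\Z\,;\ |\Delta p_n(s)|\geq\varepsilon\text{ for some }s\in[0,t]\}.$$

\begin{Th}\label{Th2}
Let $\gamma>0$, $\eta\neq0$ and $0<\varepsilon<|\eta|/2$. As $t\to+\infty$,
$$\left(\frac{R(\tau t)-\tau m_t}{\ell_t}\right)_{\tau>0}\longrightarrow\Big(\max_{(x,y)\in\Pi}(x+\tau y)\Big)_{\tau>0}$$
in distribution, uniformly on compact subsets of $(0,+\infty)$. In particular,
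$$\p\big(R(t)\leq m_t+x\ell_t\big)\longrightarrow\exp(-e^{-x}),\qquad x\in\R.$$
Moreover, there is $c>0$ such that, with probability tending to $1$,
$$|\Delta q_n(s)|+|\Delta p_n(s)|\le e^{-t^c}\quad\text{for all }s\le t\text{ and }n\geq R(t)+\frac{4\ell_t}{\sqrt{\log\log t}}.$$
\end{Th}

Behind the front, the number of pulses is a power of $t$ and a deterministic profile appears. Note that $t\,v(\alpha\sqrt{2\log t})\sim\alpha m_t$.

\begin{Th}\label{Th3}
Let $\gamma>0$, $\eta\neq0$, $\alpha\in(0,1)$ and $\lam=\alpha\sqrt{2\log t}$. Then, in probability,
$$\frac{1}{t^{1-\alpha^2}\lam^{2\gamma-3}}\sum_{n\geq t\,v(\lam)}\Delta q_n(t)\xrightarrow[t\to\infty]{}\frac{2\eta}{c_\gamma}.$$
\end{Th}

\begin{rmk}
The front is carried by solitons which are present before the kick. Each corresponds to an extreme eigenvalue $\lam$ of $\bL$, starts far to the left of the origin and moves with velocity $v(\lam)$. It overtakes the perturbed region and leaves it with a time shift of about $2\eta/\lam^2$. Proposition \ref{front} shows that, up to $o(\ell_t)$, $R(t)$ is a function of the initial data on the \emph{negative} half line, and that this function depends on neither $\eta$ nor $\varepsilon$. By the symmetry $(q_j,p_j)\mapsto(-q_{-j},-p_{-j})$, the left and right fronts are therefore asymptotically independent.
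\end{rmk}

The estimates are quantitative enough to give the first order almost surely.

\begin{cor}
Under the assumptions of Theorem \ref{Th2}, almost surely,
$$R(t)\sim\frac{t\sqrt{2\log t}}{\log\log t},\qquad t\to+\infty.$$
\end{cor}
\begin{proof}
By Proposition \ref{front}, $R(t)=(1+o(1))m_t$ outside an event of probability at most $Ce^{-c\sqrt{\log t}}$. These probabilities are summable along $t=b^k$, for any $b>1$. We conclude by the Borel--Cantelli lemma and the monotonicity of $R$, letting $b\downarrow1$.
\end{proof}

Section \ref{sec_static} treats the extreme eigenvalues at time zero, together with their locations. In Section \ref{sec_response} we write the derivative of the flow with respect to the kick as a contour integral. In Section \ref{sec_proof1} we shrink the contour past the extreme eigenvalues: their residues are the pulses, and what remains is exponentially small. This proves Theorem \ref{Th1}. Sections \ref{sec_proof2} and \ref{sec_proof3} contain the proofs of Theorems \ref{Th2} and \ref{Th3}.

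\section{Poisson limit of the extreme eigenvalues}\label{sec_static}
We first fix notation for the whole paper. Let $T\geq1$ and $0<\delta\le 1/(10T^2)$. Constants $c,C$ and the symbols $O,o$ depend only on $\gamma,\eta,\varepsilon,T,\delta$, and $t$ is large. A quantity is \emph{negligible} if it is $O(e^{-t^c})$ for some $c>0$; this property survives multiplication by powers of $t$. The parameter $\theta$ ranges over the segment between $0$ and $\eta$. We set
$$\sigma:=\sqrt{2\log t},\qquad d_t:=\frac{\ell_t}{\sqrt{\log\log t}},$$
$$w:=\lfloor t^{\delta^2/4}\rfloor,\qquad K:=\lfloor t^{1-\delta^2/2}\rfloor,\qquad N:=K\Big\lceil\frac{t\log t}{K}\Big\rceil-1 .$$
Then $2\log\sigma\sim\log\log t$, $m_t\sim\sigma^2\ell_t$ and $m_t=o(N)$.

For a matrix $A$ and a set of sites $I$, we write $A_I$ for the principal submatrix, extended by zeros when convenient. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. Let $Z_I(\lam)$ be the number of eigenvalues of $\bL_I$ larger than $\lam$. By interlacing, deleting one site lowers $Z_I(\lam)$ by $0$ or $1$. The spectra of $\bL_I$ and $-\bL_I$ have the same law.

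By \cite[Theorem 1.1]{Mazzuca}, see also \cite{Spohn}, the empirical spectral measure of $\bL_{[1,n]}$ converges almost surely to the measure with density
\begin{align}\label{dos}
\partial_\gamma\left(\frac{\Gamma(\gamma)\,e^{-x^2/2}}{\sqrt{2\pi}\,|I_\gamma(x)|^2}\right),\qquad I_\gamma(x):=\int_0^\infty u^{\gamma-1}e^{-u^2/2+\mathrm{i}xu}\,\dd u.
\end{align}
Let $F(\lam)$ be the mass that it gives to $(\lam,+\infty)$.

\begin{lem}\label{tail}
As $\lam\to+\infty$, $F(\lam)\sim c_\gamma^{-1}(2\log\lam)\,\lam^{2\gamma-1}e^{-\lam^2/2}$.
\end{lem}
\begin{proof}
Rotate the path of integration to $u=e^{\mathrm{i}\pi/8}y/x$, $y>0$. By dominated convergence, $x^\gamma I_\gamma(x)\to\Gamma(\gamma)e^{\mathrm{i}\pi\gamma/2}$ as $x\to+\infty$, locally uniformly on $\{\re\gamma>0\}$. The $\gamma$-derivative converges as well, by analyticity. Hence (\ref{dos}) is equivalent to $c_\gamma^{-1}(2\log x)x^{2\gamma}e^{-x^2/2}$, and we integrate.
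\end{proof}

In particular $F(\alpha\sigma)=t^{-\alpha^2+o(1)}$ and $F(\lam_t)\sim1/\ell_t$. Moreover $t\,v'(\lam)\le(1+o(1))\sigma\ell_t$ for $\lam\ge\delta\sigma$, with equality on $[\delta\sigma,3\sigma]$. So if $\lam\sim\alpha\sigma$ with $\alpha\in(\delta,1]$, and $\lam[y]$ is defined by $t\,v(\lam[y])=t\,v(\lam)+y\ell_t$, then
\begin{align}\label{shift}
\frac{F(\lam[y])}{F(\lam)}\to e^{-\alpha y}\ \text{ locally uniformly},\qquad \frac{F(\lam[y])}{F(\lam)}\le Ce^{-\alpha y/2}\ \text{ for }y\ge-1.
\end{align}

\begin{lem}\label{count}
Let $I$ be an interval of $n-1$ sites and let $\lam>0$ with $F(\lam)\le1/4$. Then:
\begin{itemize}
\item[(i)] $nF(\lam)-1\le\E Z_I(\lam)\le nF(\lam)$, and so $\p(\|\bL_I\|>\lam)\le2nF(\lam)$;
\item[(ii)] $\p(Z_I(\lam)\ge k)\le\p(Z_I(\lam)\ge1)^k$ and $\p(\min_{y\in I}\|\bL_{I\setminus\{y\}}\|>\lam)\le\p(\|\bL_I\|>\lam)^2$;
\item[(iii)] $\E Z_I(\lam)^2\le C\big(nF(\lam)+n^2F(\lam)^2\big)$.
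\end{itemize}
\end{lem}
\begin{proof}
(i) Deleting the multiples of $n$ gives $k\,\E Z_I\le\E Z_{[1,kn-1]}\le k\,\E Z_I+k$. Divide by $k$ and let $k\to\infty$.

(ii) Take $I=[1,n-1]$ and $y_0=0$. Let $y_j$ be the first $y$ such that $\bL_{(y_{j-1},y]}$ has an eigenvalue above $\lam$. The increments $y_j-y_{j-1}$ are i.i.d., so $\p(y_k<n)\le\p(y_1<n)^k$. If $y_k\ge n$, deleting $y_1,\dots,y_{k-1}$ from $I$ leaves no eigenvalue above $\lam$, whence $Z_I(\lam)\le k-1$. The second bound follows in the same way, with the norm in place of the top eigenvalue.

(iii) If $nF(\lam)\le1/2$, use (i) and (ii). Otherwise, delete the multiples of $\lfloor1/(2F(\lam))\rfloor$. This removes $O(nF(\lam))$ sites and leaves $O(nF(\lam))$ intervals to which the first case applies. Minkowski's inequality concludes.
\end{proof}

We use the Combes--Thomas estimate in the following elementary form.

\begin{lem}\label{CT}
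Let $A$ be a finite symmetric tridiagonal matrix, $A\psi=\lam\psi$ with $\lam\neq0$, and let $J$ be an interval with $\|A_J\|\le\rho|\lam|$, where $0<\rho<1$. Then for $j\in J$,
$$|\psi_j|\le\frac{2\|A\|}{(1-\rho)|\lam|}\,\rho^{\operatorname{dist}(j,\Z\setminus J)-1}\|\psi\|_\infty .$$
\end{lem}
\begin{proof}
The vector $b=(\lam-A_J)\psi_J$ is supported on the endpoints of $J$, and $\|b\|\le2\|A\|\|\psi\|_\infty$. In $\psi_J=\sum_k\lam^{-k-1}A_J^kb$, the terms with $k<\operatorname{dist}(j,\Z\setminus J)-1$ vanish at $j$.
\end{proof}

We call the multiples of $K$ \emph{cut sites}, and the intervals between them \emph{blocks}. A cut site $j$ is \emph{quiet} if $\|\bL_{[j-w,j+w]}\|\le\delta\sigma$. By Lemma \ref{count}, this fails with probability at most $t^{-3\delta^2/4+o(1)}$.

\begin{lem}\label{blockmean}
For a block $I$, $\E Z_I(\lam)\sim KF(\lam)$ uniformly in $3\delta\sigma\le\lam\le\sigma+\sqrt\sigma$.
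\end{lem}
\begin{proof}
The upper bound is Lemma \ref{count}(i). Let $n=K\lceil t\rceil$ and $J=[1,n-1]$. Assume $\|\bL_J\|\le3\sigma$, which fails with probability at most $t^{-6}$. Delete the cut sites which are not quiet. By Lemma \ref{CT}, the eigenvectors of the resulting matrix with eigenvalue above $\lam+1/t$ are negligible on the remaining cut sites, and so is every unit vector in their span. By the min-max principle, deleting these sites too leaves at least as many eigenvalues above $\lam$. Taking expectations,
$$nF(\lam+1/t)-1\le\E Z_J(\lam+1/t)\le\frac nK\Big(\E Z_I(\lam)+t^{-3\delta^2/4+o(1)}\Big)+1 .$$
The claim follows, since $F(\lam+1/t)\sim F(\lam)$ and $KF(\lam)\ge t^{-\delta^2/2-o(1)}$.
\end{proof}

Let $L:=\bL_{[-N,N]}$, and let $\hat L$ be $L$ with the cut sites deleted. It is a direct sum of i.i.d. blocks. Denote its eigenvalues by $\hl_i$, and by $x_i$ the leftmost site of the block of $\hl_i$. For $|\hl_i|\ge\delta\sigma$, the predicted trajectory is
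$$X_i(s):=x_i+s\,v(\hl_i),$$
and the relevant indices are $\cI:=\{i\,;\ x_i<0,\ \hl_i>5\delta\sigma\}$. We have
\begin{align}\label{lines}
\frac{X_i(\tau t)-\tau m_t}{\ell_t}=\xi_i+\tau\zeta_i,\qquad\text{where }\xi_i:=\frac{x_i}{\ell_t},\quad\zeta_i:=\frac{t\,v(\hl_i)-m_t}{\ell_t}.
\end{align}

\begin{Prop}\label{ppp}
For $u>0$, let $\Omega_u:=\{(x,y)\,;\ x\le0,\ x+\tau y\ge-u\text{ for some }\tau\in[1/T,T]\}$. The restriction of $\sum_{i\in\cI}\delta_{(\xi_i,\zeta_i)}$ to $\Omega_u$ converges in distribution, as a finite measure, to the restriction of $\Pi$.
\end{Prop}
\begin{proof}
The blocks are independent and their abscissas are spaced by $K/\ell_t\to0$. Fix $y$. By Lemma \ref{blockmean} and (\ref{shift}) with $\lam=\lam_t$, a block has on average $(1+o(1))(K/\ell_t)e^{-y}$ points with $\zeta_i>y$. By Lemma \ref{count}(ii), the event that it has two or more contributes $O(K^2/\ell_t^2)$ to this mean. The Poisson limit theorem for uniformly negligible arrays (see \cite{Kallenberg}, or \cite[Section 2]{Pakzad} for the one-dimensional form) gives the convergence on bounded sets. For all $y\geq0$, the mean above is at most $C(K/\ell_t)e^{-y/2}$. Hence the expected number of points of $\Omega_u$ outside a large ball is small, uniformly in $t$.
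\end{proof}

Let $\mathcal A_t$ be the event on which the following properties hold.
\begin{itemize}
\item[(A1)] All cut sites in $[-N,N]$ are quiet.
\item[(A2)] $\|L\|\le\sigma+\sqrt\sigma$, and $L$ has at most $t^{1-\delta^2/2}$ eigenvalues of modulus above $\delta\sigma$.
\item[(A3)] The $\hl_i$ are at mutual distances at least $t^{-3}$, and $L_{<0}$, $L_{>0}$ have no common eigenvalue.
\item[(A4)] $\|Le_0\|\le\sqrt\sigma$, where $(e_j)$ is the standard basis.
\item[(A5)] Some $i\in\cI$ has $x_i\ge-t$ and $\hl_i\ge\sigma-\sqrt\sigma$.
\end{itemize}
Then $\p(\mathcal A_t^c)\le Ce^{-c\sigma}$. Indeed, (A1) and (A2) follow from Lemmas \ref{tail} and \ref{count}(i), and (A4) from the tails of the entries. Property (A5) fails with probability at most $\exp(-ctF(\sigma-\sqrt\sigma))$, by Lemmas \ref{count}(ii) and \ref{blockmean}. For (A3), we condition on $(a_j)$ and use Minami's estimate \cite{Minami,CGK}: a fixed symmetric $n\times n$ matrix plus an i.i.d. standard Gaussian diagonal has two eigenvalues in a given interval $J$ with probability at most $C(n|J|)^2$. A covering of $[-2\sigma,2\sigma]$ gives the bound $C\sigma N^2t^{-3}$. The second part of (A3) holds almost surely.

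The origin is a cut site, so $\hat L$ does not feel the kick. It therefore describes the large eigenvalues of $L^\theta:=L+\theta e_0e_0^{\mathsf T}$ for all $\theta$ at once.

\begin{lem}\label{match}
On $\mathcal A_t$ there is $r\in[4\delta\sigma,5\delta\sigma]$ such that, for all $\theta$:
\begin{itemize}
\item[(i)] The spectrum of $L^\theta$ is at distance at least $1/(2t)$ from $\pm r$. Its unit eigenvectors with eigenvalue of modulus at least $3\delta\sigma$ are negligible at the origin.
\item[(ii)] The eigenvalues of $L^\theta$ of modulus above $r$ can be labelled $\lam_i$, $i\in\mathcal E:=\{i\,;\,|\hl_i|>r\}$, so that $\lam_i-\hl_i$ is negligible. The unit eigenvector of $\lam_i$ is negligible outside the block of $x_i$, and $\lam_i$ is at distance at least $t^{-3}/2$ from the other eigenvalues.
\item[(iii)] Let $i\in\mathcal E$. If $x_i>0$, then $L_{<0}$ has no eigenvalue within $t^{-3}/4$ of $\lam_i$. If $x_i<0$, it has exactly one, at negligible distance from $\lam_i$.
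\end{itemize}
\end{lem}
\begin{proof}
By (A2) and interlacing, we can choose $r$ with $\pm r$ at distance at least $1/t$ from $\spec\hat L$. Let $A$ be $L^\theta$ or $L_{<0}$, and let $\hat A$ be $A$ without its cut sites. By (A1) and Lemma \ref{CT} with $\rho=1/2$, a unit eigenvector of $A$ or $\hat A$ whose eigenvalue has modulus at least $3\delta\sigma$ is negligible on the cut sites and their neighbours. It is thus an eigenvector of the other matrix, up to a negligible error. By (A3), each such eigenpair of $A$ is negligibly close to an eigenpair of $\hat A$. By orthogonality, this correspondence is injective. Conversely, each eigenvalue of $\hat A$ of modulus at least $4\delta\sigma$ is negligibly close to $\spec A$, so it is attained. The three claims follow.
\end{proof}

\section{Linear response}\label{sec_response}
In this section and the following ones, $(q,p,a)$ denotes the chain on $[-N,N]$ with free ends, $a_{-N-1}=a_N=0$, started with the kick $\theta$. The differences $\Delta q,\Delta p$ still refer to the infinite chain. We write $L(s)$ for the Lax matrix at time $s$, or $L^\theta(s)$ when $\theta$ matters. It satisfies $\dot L=[B,L]$, where $(B\psi)_n=\frac12(a_{n-1}\psi_{n-1}-a_n\psi_{n+1})$. Hence the spectrum is constant, and unit eigenvectors can be chosen to solve $\dot\psi=B\psi$. In particular,
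\begin{align}\label{flux}
\partial_s(\psi_n^2)=a_{n-1}\psi_{n-1}\psi_n-a_n\psi_n\psi_{n+1}.
\end{align}
The response $u_n=\partial_\theta q_n$ is the solution of
\begin{align}\label{linear}
\ddot u_n=a_{n-1}^2(u_{n-1}-u_n)-a_n^2(u_n-u_{n+1})
\end{align}
with $u(0)=0$ and $\dot u(0)=e_0$. When $\|L^\theta\|\le3\sigma$, Taylor's formula on time intervals of length $1/\sigma$ shows that any solution of (\ref{linear}) obeys
\begin{align}\label{LK}
\sup_{s\le Tt}|\dot u_n(s)|\le C\sigma\max_{|j-n|\le1}\sup_{s\le Tt}|u_j(s)|.
\end{align}

Linearized integrable equations are classically solved by squared eigenfunctions, see \cite{Kaup,Sachs}. We derive the version that we need. Set
$$W(z):=\det(z-L^\theta),\qquad D_n^+:=\det(z-L(s)_{>n}),\qquad D_n^-:=\det(z-L(s)_{<n}),$$
$$f_n(z,s):=e^{(zs-q_n(s))/2}D_n^+,\qquad g_n(z,s):=e^{(q_n(s)-zs)/2}D_n^-.$$
By Cramer's rule, $f_ng_n/W$ is the diagonal entry $G_n(z,s)$ of $(z-L(s))^{-1}$.

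\begin{Prop}\label{formula}
If $\lam$ is an eigenvalue with unit eigenvector $\psi(s)$, then $\psi_n(s)^2$ solves (\ref{linear}), and
\begin{align}\label{product}
W'(\lam)\,\psi_n(s)\psi_m(0)=f_n(\lam,s)g_m(\lam,0)=g_n(\lam,s)f_m(\lam,0).
\end{align}
Moreover, for a positively oriented circle surrounding the spectrum,
\begin{align}\label{contour}
\partial_\theta q_n(s)=\frac1{2\pi\mathrm{i}}\oint\left(\frac{f_n(z,s)\,g_0(z,0)}{W(z)}\right)^2\dd z.
\end{align}
\end{Prop}
\begin{proof}
Write $D_n=D_n^+$, with $D_{-N-1}=W$. We have $\dot L_{>n}=[B_{>n},L_{>n}]+a_n^2e_{n+1}e_{n+1}^{\mathsf T}$. Together with the expansion of the determinant, this gives
$$\partial_sD_n=-a_n^2D_{n+1},\qquad D_{n-1}=(z-p_n)D_n-a_n^2D_{n+1}.$$
When $W(z)=0$, these relations say that $Lf=zf$ and $\dot f=Bf$. The same holds for $g$, by the symmetric computation. So $f(\lam,s)$ and $g(\lam,s)$ are constant multiples of $\psi(s)$. The product of the two constants is $W'(\lam)$, because $G_n$ has residue $\psi_n^2$. This is (\ref{product}).

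For general $z$, let $S_n:=e^{zs-q_{n+1}}D_nD_{n+1}$ for $-N-1\le n<N$, and $S_N:=0$. The same two relations yield, for $|n|\le N$,
$$\partial_s(f_n^2)=S_{n-1}-S_n,\qquad\partial_sS_n=a_n^2(f_n^2-f_{n+1}^2),\qquad\partial_sS_{-N-1}=e^{zs-q_{-N}}W^2.$$
Thus $f_n^2$ solves (\ref{linear}) up to a source term equal to $W^2$ times an entire function of $z$. This proves the claim on $\psi_n^2$. It also shows that the right side $U_n(s)$ of (\ref{contour}) solves (\ref{linear}).

It remains to check the initial data. The integrand in (\ref{contour}) is $e^{zs+q_0(0)-q_n(s)}$ times a ratio of monic polynomials, of total degree $-2(n+1)$. For $n\ge0$, the residue at infinity gives $U_n(0)=0$ and $\dot U_n(0)=\mathbf 1_{n=0}$. For $n<0$, note that $(f_n(z,s)g_0(z,0)-g_n(z,s)f_0(z,0))/W(z)$ is entire by (\ref{product}). Square it and integrate. The cross term is a multiple of $G_n(z,s)G_0(z,0)=O(z^{-2})$ and does not contribute. Hence
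$$U_n(s)=-\frac1{2\pi\mathrm{i}}\oint\left(\frac{g_n(z,s)f_0(z,0)}{W(z)}\right)^2\dd z .$$
The rational factor now has degree $2(n-1)\le-4$, so $U_n(0)=\dot U_n(0)=0$.
\end{proof}

A crude bound will give us uniformity in $\theta$. It rests on the factorization method for the Toda flow \cite{Symes}.

\begin{lem}\label{apriori}
For all $n$ and $s\geq0$, $|\partial_\theta q_n(s)|\le s$.
\end{lem}
\begin{proof}
Let $\dot Q=BQ$ with $Q(0)=\mathrm{Id}$, so that $Q$ is orthogonal. The matrix $V(s):=Q(s)e^{sL^\theta/2}$ solves $\dot V=(B+L(s)/2)V$, and $B+L(s)/2$ is lower triangular with diagonal $(p_j/2)$. So $V$ is lower triangular with $V_{jj}^2=e^{q_j(s)-q_j(0)}$, and $V^{\mathsf T}V=e^{sL^\theta}$. Therefore
\begin{align}\label{tau}
\sum_{j\ge n}\big(q_j(s)-q_j(0)\big)=\log\det\big((e^{sL^\theta})_{\ge n}\big).
\end{align}
This minor is a diagonal entry of $e^{sM}$, where $M$ is the additive action of $L^\theta$ on an exterior power. As $L^\theta$ is tridiagonal, each off-diagonal entry of $M$ is $0$ or some $a_j\geq 0$. Adding a multiple of the identity and expanding the exponential, we see that the entries of $e^{sM}$ increase with the diagonal of $M$. Raising $\theta$ by $h$ raises each diagonal entry of $M$ by $0$ or $h$. So the $\theta$-derivative of (\ref{tau}) lies in $[0,s]$, and we take the difference for $n$ and $n+1$.
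\end{proof}

The finite chain is not stationary, but it inherits what we need from the infinite one.

\begin{lem}\label{good}
There is an event $\mathcal B_t\subset\mathcal A_t$, with $\p(\mathcal B_t^c)\le Ce^{-c\sigma}$, on which the following holds for all $\theta$ and $s\le Tt$.
\begin{itemize}
\item[(B1)] On $[-N/2,N/2]$, the variables $q,p,a$ of the finite and infinite chains differ negligibly. Also, $\sum_{n\ge N/3}(|\Delta q_n(s)|+|\Delta p_n(s)|)$ is negligible.
\item[(B2)] Let $\mathcal O_j$ be $p_j$, $a_j^2$, $\log a_j^2$ or $(1+|p_j|+a_j)^3$, and let $\bar{\mathcal O}$ be its mean under (\ref{Lax}). Then $\sum_{j\in I}(\mathcal O_j(s)-\bar{\mathcal O})=O(t^{2/3})$ for all intervals $I\subset[-N/2,N/2]$. For $s=0$, this holds for all intervals $I\subset[-N,N-1]$.
\end{itemize}
\end{lem}
\begin{proof}
The equations for $(p,a)$ are quadratic and nearest neighbour, since $\dot a_j=a_j(p_j-p_{j+1})/2$. Take two solutions on $[n-k,n+k]$ with the same initial data there, both bounded by $A$ on $[n-k-1,n+k+1]$. Let $b_j(s)$ be the maximum of $|p_i-p_i'|+|a_i-a_i'|$ over $|i-n|\le j$. Then $b_j(s)\le6A\int_0^sb_{j+1}$ for $j\le k$, and by iteration
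\begin{align}\label{picard}
b_0(s)\le4A\frac{(6As)^k}{k!}\le4Ae^{-k}\qquad\text{if }k\ge50As.
\end{align}
With probability at least $1-1/t$, the initial data satisfy $|p_j|+a_j\le(\log(t+|j|))^{2/3}$ for all $j$. By conservation of the spectrum, the chain on $[-M,M]$, $M\ge N/2$, then stays bounded by $A=C(\log M)^{2/3}$, and $ATt=o(M)$. Compare the chains of sizes $M$ and $M+1$ by (\ref{picard}), and sum over the sizes. The chain on $[-M,M]$ is then within $O(e^{-M/3})$ of the infinite one on $[-M/2,M/2]$; for the positions, we integrate the momenta. Taking $M=N$ gives the first part of (B1). For the second, take $M=2n$ and apply (\ref{picard}) with $k=n-1$ to the kicked and unkicked chains.

For (B2), fix $s$, $\theta$ and $I$, and consider the infinite chain. If $\theta=0$, stationarity and Rosenthal's inequality show that the sum exceeds $t^{2/3}$ in modulus with probability $O(t^{-D})$, for every $D$. The law of the kicked initial data has density $e^{\theta p_0-\theta^2/2}$ with respect to (\ref{Lax}), so the Cauchy--Schwarz inequality gives the same for any $\theta$. We take a union bound over $I$ and over $(s,\theta)$ in a grid of mesh $t^{-4}$, and pass to the finite chain by (B1). On $\mathcal A_t$, the equations of motion, Lemma \ref{apriori} and (\ref{LK}) show that the sums are $t^4$-Lipschitz in $(s,\theta)$. This extends the bound beyond the grid.
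\end{proof}

\section{Proof of Theorem \ref{Th1}}\label{sec_proof1}
We work on $\mathcal B_t$. All estimates are uniform in $\theta$ and $s\le Tt$. The first step is a Thouless-type bound on the determinants in (\ref{product}) and (\ref{contour}). The idea of tracking eigenvectors through determinants of truncated Lax matrices comes from \cite{Agg1}. For a large spectral parameter, the main terms reduce to the conservation laws for stretch and momentum. This is why no condition on $\gamma$ is needed.

\begin{lem}\label{thouless}
Let either $|z|=r$ and $\widetilde W=W(z)$, or $z=\lam_i$ with $i\in\mathcal E$ and $\widetilde W=W'(z)$. For $|n|\le N/2$ and $|m|\le N$, set
$$\Theta:=s\re\Big(z-\frac{2\gamma}{z}\Big)-(n-m)(2\log|z|+\nu).$$
Then
$$\log\left|\frac{f_n(z,s)g_m(z,0)}{\widetilde W}\right|^2\le\Theta+C\frac{t+|n-m|}{\sigma^2},\qquad
\log\left|\frac{g_n(z,s)f_m(z,0)}{\widetilde W}\right|^2\le-\Theta+C\frac{t+|n-m|}{\sigma^2}.$$
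\end{lem}
\begin{proof}
Let $\omega$ be a smooth function equal to $1$ on $[-2\delta,2\delta]$ and to $0$ outside $[-3\delta,3\delta]$. Put
$$\varphi(x):=\omega(x/\sigma)\big(\log|1-x/z|+x\re z^{-1}\big),\qquad h(x):=\log|z|-x\re z^{-1}+\varphi(x).$$
Since $|z|\ge4\delta\sigma$, we have $\varphi(0)=0$ and $|\varphi'(x)|\le C|x|/\sigma^2$. Consequently,
\begin{align}\label{phi}
\|\varphi'(A)e_j\|\le C\sigma^{-2}\|Ae_j\|\quad\text{for every symmetric matrix }A.
\end{align}

We have $h(x)=\log|z-x|$ for $|x|\le2\delta\sigma$. By (A2) and interlacing, each principal submatrix of $L(s)$ has at most $t^{1-\delta^2/2}$ eigenvalues outside this range. At those eigenvalues, $h(x)=O(\log t)$ and $\log|z-x|\le\log t$. For the factors of $\widetilde W$, Lemma \ref{match} also gives $\log|z-x|\ge-4\log t$. So we may replace $\log|z-\cdot|$ by $h$ in the upper bounds, at a cost $o(t/\sigma^2)$. Let $H_n(s):=\Tr h(L(s)_{>n})$. Interlacing gives $\Tr h(L(s)_{<n})+H_n(s)=\Tr h(L^\theta)+O(\log t)$. Thus the two logarithms in the statement are at most $\Theta'+o(t/\sigma^2)$ and $-\Theta'+o(t/\sigma^2)$, where
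$$\Theta':=s\re z-\big(q_n(s)-q_m(0)\big)+2\big(H_n(s)-H_m(0)\big).$$

We decompose $H_n=(N-n)\log|z|-P_n\re z^{-1}+\Phi_n$, with $P_n:=\sum_{j>n}p_j$ and $\Phi_n:=\Tr\varphi(L(s)_{>n})$. The increments of $q$ and $P$ in space and time are
$$q_{j+1}-q_j=-\log a_j^2,\quad\dot q_j=p_j,\qquad P_j-P_{j-1}=-p_j,\quad\dot P_j=a_j^2.$$
For $\Phi$, differentiate $\Tr\varphi$ along the segment from $0\oplus L(s)_{>j}$ to $L(s)_{\ge j}$, and note that $\dot\Phi_j=a_j^2\,\varphi'(L(s)_{>j})_{j+1,j+1}$. By (\ref{phi}),
$$|\Phi_j-\Phi_{j-1}|\le C\sigma^{-2}(|p_j|+a_j)^2,\qquad|\dot\Phi_j|\le C\sigma^{-2}a_j^2(|p_{j+1}|+a_{j+1}).$$
Let $J\subset[-N/2,N/2]$ be an interval of $\lfloor t\rfloor$ sites containing $n$. For $\Lambda\in\{q,P,\Phi\}$,
$$\Lambda_n(s)-\Lambda_m(0)=\frac1{|J|}\sum_{j\in J}\Big(\Lambda_n(s)-\Lambda_j(s)+\int_0^s\dot\Lambda_j+\Lambda_j(0)-\Lambda_m(0)\Big).$$
Every term on the right is controlled by (B2), since single entries are $O(\sigma)$. As $\E a_0^2=\gamma$, we obtain
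$$q_n(s)-q_m(0)=\nu(n-m)+O(t^{2/3}),\qquad P_n(s)-P_m(0)=\gamma s+O(t^{2/3}),$$
and $|\Phi_n(s)-\Phi_m(0)|\le C(t+|n-m|)/\sigma^2$. Hence $\Theta'-\Theta$ obeys the last bound too.
\end{proof}

We deduce that the extreme eigenvectors follow the predicted trajectories. Let $\psi_i(s)=(\psi_{i,n}(s))_n$ be the unit eigenvector of $\lam_i$.

\begin{Prop}\label{trajectory}
Let $i\in\mathcal E$. Then $\psi_{i,n}(s)$ is negligible whenever $|n|\le N/2$ and $|n-X_i(s)|\ge d_t$. If $|x_i|\le N/4$, the restriction $|n|\le N/2$ can be dropped.
\end{Prop}
\begin{proof}
Let $m$ maximize $|\psi_{i,m}(0)|$. Then $\psi_{i,m}(0)^2\ge1/(2N+1)$, and $|m-x_i|\le K$ by Lemma \ref{match}. At $z=\lam_i$,
$$\Theta=(2\log|\lam_i|+\nu)\big(m+s\,v(\lam_i)-n\big).$$
By (\ref{product}), both bounds of Lemma \ref{thouless} apply to $\psi_{i,n}(s)^2\psi_{i,m}(0)^2$. With $d=|n-X_i(s)|$, we have $|n-m|\le d+Cm_t$. Since $m_t/\sigma^2\sim\ell_t$, we get
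$$\log\psi_{i,n}(s)^2\le-d\log\sigma+C\ell_t.$$
This is at most $-\ell_t$ when $d\ge d_t$. If $|x_i|\le N/4$, then $|X_i(s)|\le N/3$ for all $s\le Tt$. The mass of $\psi_i$ outside $[-N/2,N/2]$ is negligible at time $0$, and so is its time derivative, by (\ref{flux}).
\end{proof}

The next proposition is the main step. Let $\mathcal R:=[7\delta Tm_t,N/3]$, and note that $7\delta T\le0.7/T$.

\begin{Prop}\label{expansion}
There are coefficients $c_i=c_i(\theta)=(2+o(1))/\hl_i$, $i\in\cI$, independent of $n$ and $s$, such that for $n\in\mathcal R$, up to negligible errors,
\begin{align}\label{exp}
\partial_\theta q_n(s)=\sum_{i\in\cI}c_i\,\psi_{i,n}(s)^2,\qquad\partial_\theta p_n(s)=\sum_{i\in\cI}c_i\,\partial_s\big(\psi_{i,n}(s)^2\big).
\end{align}
Moreover, $|\partial_\theta p_n(s)|+|\partial_\theta a_n(s)|\le C$ for $n\in\mathcal R$.
\end{Prop}
\begin{proof}
We prove the first formula on the larger range $6\delta Tm_t\le n\le N/2$. Shrink the contour in (\ref{contour}) to $|z|=r$. By Lemma \ref{thouless} with $m=0$, the logarithm of the modulus of the integrand on this circle is at most
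$$5\delta T\sigma t+O(t)-(2-o(1))\,n\log\sigma\le-t,$$
since $2m_t\log\sigma\sim\sigma t$. So only the residues at the $\lam_i$, $i\in\mathcal E$, matter.

By (A3), $\psi_{i,0}(0)\ne0$. If $\psi_{i,n}(s)=0$, the residue at $\lam_i$ vanishes. Otherwise, by (\ref{product}), it equals
\begin{align}\label{residue}
\psi_{i,n}(s)^2\psi_{i,0}(0)^2\Bigg(s-\sum_{k\ne i}\frac2{\lam_i-\lam_k}+\sum_{\mu\in\spec L(s)_{>n}}\frac2{\lam_i-\mu}+\sum_{\mu\in\spec L_{<0}}\frac2{\lam_i-\mu}\Bigg),
\end{align}
where $\lam_k$ runs over all the other eigenvalues of $L^\theta$. Recall that $\psi_{i,0}(0)$ is negligible. The first two terms are then negligible by Lemma \ref{match}(ii). For the third, let $\mu\in\spec L(s)_{>n}$ be within $t^{-3}/4$ of $\lam_i$. Since $\psi_{i,n}(s)\neq0$, we have $\mu\ne\lam_i$. Hence $G_n(\mu,s)=0$, that is,
\begin{align}\label{secular}
\frac{\psi_{i,n}(s)^2}{\lam_i-\mu}=\sum_{k\ne i}\frac{\psi_{k,n}(s)^2}{\mu-\lam_k}.
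\end{align}
It follows that $\psi_{i,n}(s)^2/|\lam_i-\mu|\le4t^3$, and this bound is trivial for the other $\mu$. So the third term is negligible too. The fourth is $c_i\psi_{i,n}(s)^2$, with
$$c_i:=\sum_{\mu\in\spec L_{<0}}\frac{2\,\psi_{i,0}(0)^2}{\lam_i-\mu}.$$

If $x_i>0$, then $c_i$ is negligible by Lemma \ref{match}(iii). If $x_i<0$, only the eigenvalue $\mu$ which is negligibly close to $\lam_i$ matters. We evaluate its contribution by (\ref{secular}), which holds in the same way with $n=s=0$. There, the terms with $|\lam_k|\ge3\delta\sigma$ are negligible by Lemma \ref{match}. For the others, $(\mu-\lam_k)^{-1}=\mu^{-1}+O(|\lam_k|/\sigma^2)$. By (A4), $\sum_k\psi_{k,0}(0)^2|\lam_k|\le\|L^\theta e_0\|=O(\sqrt\sigma)$. Hence $c_i=(2+o(1))/\hl_i$.

Finally, if $i\in\mathcal E\setminus\cI$ and $x_i<0$, then $X_i(s)\le(5\delta T+o(1))m_t$. So $\psi_{i,n}(s)$ is negligible by Proposition \ref{trajectory}. The first formula is proved.

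Both of its sides solve (\ref{linear}), so (\ref{LK}) applied to their difference gives the second formula. Since $\sum_i\psi_{i,n}^2\le1$, we also have $|\partial_\theta q_n|\le C/\sigma$. The last claim follows from (\ref{LK}) and from $\partial_\theta a_n=a_n\,\partial_\theta(q_n-q_{n+1})/2$.
\end{proof}

We can now conclude. Integrating (\ref{exp}) over $\theta$ and using (B1), we get, for $n\ge7\delta Tm_t$,
\begin{align}\label{pulses}
\Delta q_n(s)=\sum_{i\in\cI,\ x_i\ge-N/4}\ \int_0^\eta c_i\,\psi_{i,n}(s)^2\,\dd\theta,
\end{align}
up to an error whose $\ell^1$ norm in $n$ is negligible. The indices with $x_i<-N/4$ have $X_i(s)<0$ and were discarded by Proposition \ref{trajectory}. The $i$-th term has the sign of $\eta$, and its sum over all $n$ is $(2+o(1))\eta/\hl_i$. All but a negligible part of this sum comes from $|n-X_i(s)|<d_t$.

Choose $T$ so that the given values of $\tau$ lie in $[1/T,T]$. Let $\phi$ be continuous with compact support in $(-\infty,+\infty]$, hence bounded and uniformly continuous. Since $d_t=o(\ell_t)$, only the points $(\xi_i,\zeta_i)$ of some fixed $\Omega_u$ contribute when (\ref{pulses}) is tested against $\phi$. Their number is tight by Proposition \ref{ppp}. They satisfy $\hl_i\sim\sigma$, by (A2) and because $\zeta_i\ge-uT$. By (\ref{lines}),
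$$\frac{\sigma}{2|\eta|}\sum_n|\Delta q_n(\tau t)|\,\phi\Big(\frac{n-\tau m_t}{\ell_t}\Big)-\sum_{i\in\cI}\phi(\xi_i+\tau\zeta_i)\longrightarrow0$$
in probability. Proposition \ref{ppp} gives the joint convergence. For $\tau=1$, the limit has intensity $\int_{-\infty}^0e^{-(u-x)}\dd x=e^{-u}$ at the point $u$. This proves Theorem \ref{Th1}.\qed

\section{Proof of Theorem \ref{Th2}}\label{sec_proof2}
Let $Y(s):=\max_{i\in\cI}X_i(s)$ be the predicted position of the leading pulse. On $\mathcal A_t$, this function is increasing with slope at most $2m_t/t$. By (A2) and (A5),
\begin{align}\label{Y}
Y(s)=(1+o(1))\,s\,m_t/t\qquad\text{for }t/T\le s\le Tt,
\end{align}
and any index attaining the maximum has $\hl_i\sim\sigma$. We must show that this pulse changes some momentum by almost $|\eta|/2$. This happens when its eigenvector is shared equally between two neighbouring sites. The argument compares the top eigenvalue of a short interval with its Hilbert--Schmidt norm, a comparison used for large deviations in \cite{DGM}.

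Let $s_k:=t/T+kt/\sigma^3$, for the integers $k\geq0$ with $s_k\le Tt$.

\begin{lem}\label{local}
There is an event $\mathcal C_t\subset\mathcal B_t$, with $\p(\mathcal C_t^c)\le Ce^{-c\sigma}$, on which the following holds for all $k$, all $s\in[s_k-\sigma^2,s_k]$ and all $\theta$.
\begin{itemize}
\item[(C1)] Every interval $I\subset\mathcal R$ of $2w+1$ sites contains a site $y$ with $\|L^\theta(s)_{I\setminus\{y\}}\|\le0.92\,\sigma$.
\item[(C2)] Every interval $J\subset\mathcal R$ of at most $3\sqrt\sigma$ sites satisfies $\|L^\theta(s)_J\|_{HS}\le\sigma+2\sqrt\sigma$.
\item[(C3)] For the unkicked chain, $\log a_n(s_k-\sigma^2)\ge-2\sigma^{5/2}$ for all $n\in\mathcal R$.
\end{itemize}
\end{lem}
\begin{proof}
Consider first the infinite unkicked chain at a fixed time, which has law (\ref{Lax}). By Lemma \ref{count}, (C1) with $0.9\,\sigma$ in place of $0.92\,\sigma$ fails with probability at most $CNw^2F(0.9\sigma)^2\le t^{-1/2}$. Next, $\frac12\|\bL_J\|_{HS}^2$ is a Gamma variable with unit rate and shape $O(\sqrt\sigma)$. By Chernoff's bound,
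$$\p\big(\|\bL_J\|_{HS}>\sigma+\sqrt\sigma\big)\le t^{-1}\exp\big(-\sigma^{3/2}+C\sqrt\sigma\log\sigma\big).$$
Finally, $\p(\log a_n<-\sigma^{5/2})\le Ce^{-2\gamma\sigma^{5/2}}$. Take a union bound over the intervals, the sites and a time grid of mesh $\sigma^{-3}$ in each $[s_k-\sigma^2,s_k]$. There are $O(\sigma^8)$ grid times in all. Then pass to the finite chain by (B1).

The entries have time derivatives $O(\sigma^2)$, so they vary by $O(1/\sigma)$ between grid times. By Proposition \ref{expansion}, the kick changes them by $O(1)$ on $\mathcal R$. These changes are absorbed by the margins in (C1) and (C2).
\end{proof}

\begin{lem}\label{twosites}
On $\mathcal C_t$, let $i$ attain the maximum defining $Y(s_k)$. Let $s\in[s_k-\sigma^2,s_k]$, let $\theta$ be arbitrary and write $\psi=\psi_i(s)$. Then $\|\psi\|_\infty^2\ge1/2-o(1)$. If $\psi_n^2\ge1/10$, then all but $o(1)$ of the mass of $\psi$ lies on $n$ and one of its neighbours, and for $|j-n|\le1$,
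\begin{align}\label{rankone}
\frac{p_j}{\sigma}=\psi_j^2+o(1),\qquad\frac{a_j}{\sigma}=\psi_j\psi_{j+1}+o(1),\qquad\sum_{l\in\cI\setminus\{i\}}\psi_{l,j}(s)^2=o(1).
\end{align}
\end{lem}
\begin{proof}
Let $n_0$ maximize $|\psi_{n_0}|$. By Proposition \ref{trajectory} and (\ref{Y}), the interval $I=[n_0-w,n_0+w]$ lies in $\mathcal R$. Take $y$ from (C1), and apply Lemma \ref{CT} with $\rho=0.95$ on each side of $y$:
$$|\psi_j|\le C\|\psi\|_\infty\exp\big(-c\min(|j-y|,\,w-|j-n_0|)\big),\qquad j\in I.$$
The choice $j=n_0$ forces $|n_0-y|\le C$. Hence $|\psi_j|\le Ce^{-c|j-n_0|}$ for $|j-n_0|\le w/2$. The restriction of $\psi$ to $|j-n_0|\le w/3$ has norm at least $(2N+1)^{-1/2}$, and $L(s)-\lam_i$ maps it to a negligible vector. By the gap in Lemma \ref{match}(ii), it is negligibly close to a multiple of $\psi$. So $\psi$ is negligible for $|j-n_0|>w/3$.

Let $J=[n_0-\sqrt\sigma,n_0+\sqrt\sigma]$. We have shown that $\|\psi-\psi_J\|=o(1)$. Since $\lam_i\sim\sigma$, (C2) gives
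$$\|L(s)_J-\sigma\psi_J\psi_J^{\mathsf T}\|_{HS}^2=\|L(s)_J\|_{HS}^2-2\sigma\langle\psi_J,L(s)\psi_J\rangle+\sigma^2\|\psi_J\|^4=o(\sigma^2).$$
If $\psi_n^2\ge1/10$, then $|n-n_0|\le C$, and the first two claims of (\ref{rankone}) follow. The third follows from
$$\sum_{l\ne i}\lam_l^2\,\psi_{l,j}(s)^2=\|(L(s)-\lam_i\psi\psi^{\mathsf T})e_j\|^2=o(\sigma^2).$$
As $L(s)$ is tridiagonal, we also get $\sum_{|j-j'|\ge2}\psi_j^2\psi_{j'}^2=o(1)$. When $\psi_n^2\geq1/10$, this shows that the mass outside $\{n-1,n,n+1\}$ is $o(1)$ and that $\psi_{n-1}\psi_{n+1}=o(1)$, which is the two-site claim. It also gives $1\le3\|\psi\|_\infty^2+o(1)$. So the two-site claim applies to $n_0$, and $\psi_{n_0}^2\ge1/2-o(1)$.
\end{proof}

\begin{Prop}\label{front}
On $\mathcal C_t$, hence with probability at least $1-Ce^{-c\sigma}$, the following holds for all $s\in[t/T,Tt]$. We have
$$|R(s)-Y(s)|\le2d_t,\qquad R(s)=(1+o(1))\,s\,m_t/t,$$
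and $\Delta q_n(s')$, $\Delta p_n(s')$ are negligible for all $s'\le s$ and $n\ge Y(s)+2d_t$.
\end{Prop}
\begin{proof}
The last claim follows from Propositions \ref{trajectory} and \ref{expansion}, (\ref{flux}) and (B1), because $Y$ is increasing. It gives $R(s)\le Y(s)+2d_t$. By (\ref{Y}), only the lower bound remains. As $R$ is nondecreasing and $Y$ varies by $O(m_t/\sigma^3)=o(d_t)$ between consecutive $s_k$, it suffices to prove $R(s_k)\ge Y(s_k)-3d_t/2$.

Fix $\kappa\in(0,1/10)$ with $|\eta|(1/2-2\kappa^2)>\varepsilon$. Take $i$ and $\psi$ as in Lemma \ref{twosites}, first with $\theta=0$. Let $n$ maximize $\psi_n^2$ at time $s_k-\sigma^2$. At that time $\psi_n^2\ge1/2-\kappa$, and $n\ge Y(s_k)-3d_t/2$ by Proposition \ref{trajectory}.

Suppose that $\psi_n^2>1/2+\kappa$ throughout $[s_k-\sigma^2,s_k]$. By (\ref{rankone}),
$$\partial_s\log a_n=\frac{p_n-p_{n+1}}2\ge\frac{\kappa\sigma}2$$
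on this interval. With (C3), we get $\log a_n(s_k)\ge\kappa\sigma^3/2-2\sigma^{5/2}$, which contradicts $a_n\le2\sigma$. By continuity, there is thus a time $s_*\in[s_k-\sigma^2,s_k]$ at which $b:=\psi_n^2$ satisfies $|b-1/2|\le\kappa$. At this time, a neighbour $n'$ of $n$ has $\psi_{n'}^2=1-b+o(1)$.

Now keep $s=s_*$ and move $\theta$ from $0$ to $\eta$. The momenta $p_n,p_{n'}$ change by $O(1)$, by Proposition \ref{expansion}. By (\ref{rankone}), $\psi_n^2$ and $\psi_{n'}^2$ change by $o(1)$ as long as $\psi_n^2\ge1/10$. Since $\psi_n^2$ is continuous in $\theta$, this holds on the whole segment. Then (\ref{flux}) and (\ref{rankone}) give
$$\partial_s(\psi_n^2)=\sigma\psi_n^2(\psi_{n-1}^2-\psi_{n+1}^2)+o(\sigma)=(n-n')\,\sigma\,b(1-b)+o(\sigma).$$
By (\ref{flux}) and the last part of (\ref{rankone}), the other indices contribute $o(1)$ to the second sum in (\ref{exp}). As $c_i\sim2/\sigma$, we find $\partial_\theta p_n(s_*)=2(n-n')b(1-b)+o(1)$, uniformly in $\theta$. After integration,
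$$|\Delta p_n(s_*)|\ge|\eta|\big(1/2-2\kappa^2-o(1)\big)>\varepsilon .$$
Hence $R(s_k)\ge n$.
\end{proof}

By (\ref{lines}), $(Y(\tau t)-\tau m_t)/\ell_t=\max_{i\in\cI}(\xi_i+\tau\zeta_i)$. Truncated from below at $-u$, this element of $C([1/T,T])$ is a continuous function of the points in $\Omega_u$. The limiting envelope is almost surely bounded on $[1/T,T]$. So Proposition \ref{ppp}, with $u\to+\infty$, gives convergence in distribution to $\max_\Pi(x+\tau y)$. Since $d_t=o(\ell_t)$, Proposition \ref{front} transfers this convergence to $R$. At $\tau=1$, the limit is the largest point of a Poisson process with intensity $e^{-x}\dd x$, which has the Gumbel law. The last assertion of Theorem \ref{Th2} follows from Proposition \ref{front}, as $R(t)+4d_t\ge Y(t)+2d_t$.\qed

\section{Proof of Theorem \ref{Th3}}\label{sec_proof3}
Take $T=1$, $\delta=\alpha/10$ and $\lam=\alpha\sigma$. We count the pulses beyond $t\,v(\lam)$.

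\begin{lem}
Let $\cI^\pm:=\{i\in\cI\,;\ X_i(t)>t\,v(\lam)\pm d_t\}$. In probability, $|\cI^\pm|\sim\ell_tF(\lam)/\alpha$, and all but a fraction $o(1)$ of the indices in $\cI^\pm$ satisfy $|\hl_i-\lam|\le1$.
\end{lem}
\begin{proof}
Let $I_k$ be the $k$-th block to the left of the origin, and $y_k:=(kK-1\pm d_t)/\ell_t$. Then $|\cI^\pm|=\sum_kZ_{I_k}(\lam[y_k])$ is a sum of independent variables. By Lemmas \ref{count}(i) and \ref{blockmean}, together with (\ref{shift}),
$$\E|\cI^\pm|\sim KF(\lam)\sum_{k\geq1}e^{-\alpha kK/\ell_t}\sim\frac{\ell_tF(\lam)}\alpha=t^{1-\alpha^2+o(1)}.$$
By Lemma \ref{count}(iii) and (\ref{shift}), the variance is at most $C\big(\ell_tF(\lam)+K\ell_tF(\lam)^2\big)$. This is of smaller order than the squared mean, so Chebyshev's inequality gives the first claim.

Every $i\in\cI^\pm$ has $\hl_i\ge\lam-o(1)$. The expected number of $i\in\cI$ with $\hl_i>\lam+1$ is at most $(N+1)F(\lam+1)\le CNe^{-\lam/2}F(\lam)=o(\ell_tF(\lam))$.
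\end{proof}

By (\ref{pulses}), up to a negligible error, $\eta^{-1}\sum_{n\ge tv(\lam)}\Delta q_n(t)$ lies between the sums of $(2+o(1))/\hl_i$ over $\cI^+$ and over $\cI^-$. By the lemma, and since $\hl_i\geq\lam-o(1)$ on $\cI^\pm$, both sums are equivalent in probability to
$$\frac{2\ell_tF(\lam)}{\alpha\lam}\sim\frac2{c_\gamma}\,t\,\lam^{2\gamma-3}e^{-\lam^2/2}=\frac2{c_\gamma}\,t^{1-\alpha^2}\lam^{2\gamma-3},$$
where we used Lemma \ref{tail}. This proves Theorem \ref{Th3}.\qed

\begin{thebibliography}{99}\small
\bibitem{Agg1} A. Aggarwal. Asymptotic scattering relation for the Toda lattice. arXiv:2503.08018.
\bibitem{Agg2} A. Aggarwal. Effective velocities in the Toda lattice. arXiv:2503.11407.
\bibitem{AN} A. Aggarwal and M. Nicoletti. Fluctuations for the Toda lattice. arXiv:2604.14346.
\bibitem{BCDM} P. Butt\`a, E. Caglioti, S. Di Ruzza and C. Marchioro. On the propagation of a perturbation in an anharmonic system. \emph{J. Stat. Phys.} 127, 2007. arXiv:math-ph/0607023.
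\bibitem{BM} P. Butt\`a and C. Marchioro. Dynamics of infinite classical anharmonic crystals. \emph{J. Stat. Phys.} 164, 2016. arXiv:1602.01294.
\bibitem{CGK} J.-M. Combes, F. Germinet and A. Klein. Generalized eigenvalue-counting estimates for the Anderson model. \emph{J. Stat. Phys.} 135, 2009.
\bibitem{Doyon} B. Doyon. Generalized hydrodynamics of the classical Toda system. \emph{J. Math. Phys.} 60, 2019.
\bibitem{DE} I. Dumitriu and A. Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.} 43, 2002.
\bibitem{DGM} C. Dworaczek Guera and R. Memin. Large deviations at the edge for 1D gases and tridiagonal random matrices at high temperature. arXiv:2507.14008.
\bibitem{Flaschka} H. Flaschka. The Toda lattice. II. Existence of integrals. \emph{Phys. Rev. B} 9, 1974.
\bibitem{IST} U. Islambekov, R. Sims and G. Teschl. Lieb--Robinson bounds for the Toda lattice. \emph{J. Stat. Phys.} 148, 2012. arXiv:1204.5278.
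\bibitem{Kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}, second edition, Chapter 16. Springer, 2002.
\bibitem{Kaup} D. J. Kaup. Closure of the squared Zakharov--Shabat eigenstates. \emph{J. Math. Anal. Appl.} 54, 1976.
\bibitem{Lambert} G. Lambert. Poisson statistics for Gibbs measures at high temperature. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 2021.
\bibitem{MPPT} C. Marchioro, A. Pellegrinotti, M. Pulvirenti and L. Triolo. Velocity of a perturbation in infinite lattice systems. \emph{J. Stat. Phys.} 19, 1978.
\bibitem{Mazzuca} G. Mazzuca. On the mean density of states of some matrices related to the beta ensembles and an application to the Toda lattice. \emph{J. Math. Phys.} 63, 2022. arXiv:2008.04604.
\bibitem{Minami} N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.} 177, 1996.
\bibitem{Pakzad} C. Pakzad. Extremes of Chi triangular array from the Gaussian $\beta$-Ensemble at high temperature. arXiv preprint, March 2019.
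\bibitem{Pakzad2} C. Pakzad. Poisson statistics at the edge of Gaussian $\beta$-ensemble at high temperature. \emph{ALEA} 16, 2019.
\bibitem{Sachs} R. L. Sachs. Completeness of derivatives of squared Schr\"odinger eigenfunctions and explicit solutions of the linearized KdV equation. \emph{SIAM J. Math. Anal.} 14, 1983.
\bibitem{Spohn} H. Spohn. Generalized Gibbs ensembles of the classical Toda chain. \emph{J. Stat. Phys.} 180, 2020.
\bibitem{Symes} W. W. Symes. The QR algorithm and scattering for the finite nonperiodic Toda lattice. \emph{Physica D} 4, 1982.
\end{thebibliography}
\end{document}
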